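# A cube-root law for the global stability of the Rate Control Protocol (RCP) with weak queue feedback

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the small-buffer fluid model of the Rate Control Protocol (RCP) on one bottleneck, with constant heterogeneous delays and a gain $a$ normalized by the mean delay. The known sufficient condition for global stability makes $a$ shrink like $\sqrt b$ as the queue feedback weight $b$ tends to zero. We show that the largest gain that works for all delays and all buffer sizes does tend to zero, but has order $b^{1/3}\ln^{2/3}(1/b)$. We determine it asymptotically to within a factor of $1.59$. For prescribed delays, we find exactly which gains work for every $b$. The convergence results hold for all positive solutions when the queue estimate is capped by a buffer, and for all solutions that remain defined when it is not. The instability results require a sufficiently large cap, or none.

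**Index Terms—** Rate control protocol, heterogeneous delays, global stability, queue feedback.

## I. Introduction

In RCP [1], a router computes a common rate for its flows from its spare capacity and its queue. For the small-buffer variant introduced in [2], a gain $a<\pi/4$ ensures local stability whatever the delays and whatever the weight $b$ of the queue term. Voice, Abuthahir and Raina [3] studied global stability on a single bottleneck with heterogeneous delays. They showed that $a<1/2$ suffices when $b=0$, whereas their condition for small $b>0$ requires $a=O(\sqrt b)$. They took this as evidence against queue feedback.

That comparison is between two sufficient conditions. It leaves open whether the discontinuity at $b=0$ belongs to the protocol or to the proof. We ask: *must the gain really vanish with $b$, and if so, how fast?*

Later work found that queue feedback can make the Hopf bifurcation subcritical, for one delay [4] and for two [5]. Those results concern gains near the local stability boundary, which stays away from zero. For $b=0$ the model is the delayed logistic equation, whose global stability with one delay was studied by Wright [6] and settled in [7]. There are extensions to other nonlinearities [8], and stability criteria in terms of the mean delay [9]. For the linearized equation, a common delay is the worst case among delays with a given mean [10]. As far as we know, [3] remains the best global result for the present model with $b>0$, and no converse at small gains was known.

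We show that the discontinuity is real, but that $\sqrt b$ is not its rate. Let $a^*$ be the supremum of the numbers $A$ such that every gain below $A$ gives global stability, in the sense of Section II, for all delays and all buffer sizes. With $\sigma^2$ the traffic variability, we prove that as $b\to0$,
$$
6-o(1)\;\le\;\frac{(a^*)^3}{b\sigma^2\ln^2(1/b)}\;\le\;24+o(1). \tag{1}
$$
The upper bound comes from a network in which a single flow is much further away than the others. We also show how the answer changes when the spread of the delays is limited.

Section II describes the model. Section III proves the stability and instability results and discusses their consequences for design. Section IV summarizes them and lists what remains open.

## II. RCP Model

A link of capacity $C$ carries $N$ flows with delays $\tau_1,\dots,\tau_N>0$. As in the analysis of [3], the gain is normalized by their arithmetic mean $\bar T$, and the rate obeys
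$$
\dot R=\frac{aR}{C\bar T}\Big(C-Y-bC\,\frac{\sigma^2Y}{2(C-Y)}\Big),\qquad Y(t)=\sum_{i=1}^NR(t-\tau_i).
$$
We take $\bar T$ as the unit of time and put $x=NR/C$, $y=Y/C$, $z=1-y$ and $\beta=b\sigma^2/2>0$. We write $\mathbb E$ for the average over the normalized delays $s=\tau_i/\bar T$, so that $\mathbb Es=1$. The smallest and largest of them are $h$ and $L$. The model becomes
$$
\dot x(t)=a\,x(t)f(y(t)),\qquad y(t)=\mathbb E\,x(t-s),\qquad f(y)=1-y-q(y). \tag{2}
$$
We allow the queue estimate to be capped at a buffer size $B$. With $K=bB$,
$$
q(y)=\min\Big\{K,\frac{\beta y}{1-y}\Big\}\quad(y<1),\qquad q(y)=K\quad(y\ge1).
$$
The model of [2], [3] is the case $K=\infty$.

Define $\rho\in(0,1)$ by $(1-\rho)^2=\beta\rho$, and let $\epsilon=1-\rho$. We always assume $K\in(\epsilon,\infty]$, which says that the buffer is not full at equilibrium. Then $f$ is strictly decreasing, $f(\rho)=0$, and
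$$
|f(y)|\le\Big|1-\frac y\rho\Big|\Big(1+\frac{\rho\,q(y)}{\epsilon}\Big). \tag{3}
$$
Indeed, (3) is an identity where the cap is inactive, and $f'=-1$ where it is active. The linearization at $\rho$ has gain $a(1+\rho)$, so $\rho$ is locally asymptotically stable when $a<\pi/4$ [2].

Solutions start from positive continuous histories on $[-L,0]$. A solution is *global* if it is defined for all $t\ge0$. For $K<\infty$, every solution is global. For $K=\infty$, a solution ends if $y$ reaches $1$, and some histories force this to happen however small $a$ is.

We call (2) *globally stable* if $\rho$ is locally asymptotically stable and every global solution converges to $\rho$. For finite $K$, this is ordinary global asymptotic stability. For $K=\infty$, it ensures that a counterexample cannot be merely a solution that ceases to exist.

## III. Global Stability

We first give a test for convergence and a test for its failure. We then apply both to arbitrary delays and to prescribed delays.

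Since $\dot x\le axz\le ax$, we have $x(t-s)\ge e^{-as}x(t)$ for $t\ge L$. Jensen's inequality then gives
$$
x\le e^ay,\qquad \dot x\le axz\le\Lambda:=ae^a/4\qquad(t\ge L). \tag{4}
$$
For a constant history, (4) holds from $t=0$. The first inequality shows that every global solution has $\limsup x\le\rho e^a$.

If a global solution converges, its limit is $\rho$: the limit cannot be $0$ because $f(0)=1$, and a positive limit must be a zero of $f$. If it does not converge, then $m=\liminf x$ and $X=\limsup x$ are approached along local minima and maxima. At these times $y=\rho$, so $m\le\rho\le X$. At such a maximum $t_n$, Jensen's inequality gives
$$
\ln\frac{x(t_n)}{\rho}\le \ln x(t_n)-\mathbb E\ln x(t_n-s)=a\,\mathbb E\int_0^sf(y(t_n-r))\,dr. \tag{5}
$$

The first test is a version of the alternating bounds used in [6] and [3].

**Lemma 1.** *Let a global solution satisfy $\limsup x\le H\rho$ and $\limsup q(y)\le Q$, where $H\ge1$ and*
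$$
a^2(1+\rho)\Big(1+\frac{\rho Q}{\epsilon}\Big)\frac{H(H+1)}2<1. \tag{6}
$$
*Then $x(t)\to\rho$.*

*Proof.* Suppose not. We may reduce $H$ to $X/\rho$. Put $D=1-m/\rho$. By (5) and (3),
$$
\ln H\le af(m)\le a(1+\rho)D.
$$
At a local minimum, $\rho-x(t)=-\mathbb E\int_0^s\dot x(t-r)\,dr$. Hence (3) gives
$$
D\le aH(H-1)(1+\rho Q/\epsilon).
$$
If $H=1$, then $D=0$ and $m=X$, a contradiction. If $H>1$, these two inequalities and $\ln H\ge2(H-1)/(H+1)$ contradict (6). ∎

Fix $a$, $\beta$ and the delays. We say that the system *overloads on restart* if there is a $\delta>0$ such that, for any $K$ and any $t_0\ge0$, no global solution satisfies both
$$
x(t_0)\le\delta\qquad\text{and}\qquad y(t)<1\ \text{ for all }t\ge t_0+L. \tag{7}
$$
The second test uses a shooting argument of Ważewski type.

**Lemma 2.** *Suppose that the system overloads on restart. Then it is not globally stable for $K=\infty$, nor for any sufficiently large finite $K$. More precisely:*

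*(a) If $K=\infty$ and $\rho$ is locally asymptotically stable, some constant history gives a global solution that has $\inf x>0$ and $\sup y<1$ and does not converge.*

*(b) If $K$ is finite and sufficiently large, every solution with $x(0)$ small enough has $\limsup y\ge1$ and $\liminf y\le1/2$.*

*Proof.* Decrease $\delta$ so that $\delta e^{3aL}\le1/2$. Suppose that on $[t-h,t]$ the cap is inactive, $x\le e^a$ and $\dot y\le\Lambda$. On this interval $f\le1+\beta-\beta/z$ and $z(t-r)\le z(t)+\Lambda r$. Integrating (2) gives
$$
x(t)\le e^{a+a(1+\beta)h}\big(1+\Lambda h/z(t)\big)^{-a\beta/\Lambda}.
$$
So there is a $z_0\in(0,1/2)$, independent of $K$, such that under these conditions
$$
z(t)\le z_0\ \Longrightarrow\ x(t)<\delta. \tag{8}
$$

(a) Consider constant histories $c\in(0,1)$. Let $U$ be the set of $c$ whose solution is global and converges. Let $V$ be the set of $c$ whose solution falls below $\delta$ during its lifetime. Both sets are open, by continuous dependence and, for $U$, local asymptotic stability. They are disjoint by hypothesis. They are nonempty, since $\rho\in U$ and $(0,\delta)\subset V$.

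Hence some $c$ lies in neither set, and its solution has $x\ge\delta$. We have $y=c$ on $[0,h]$, and by (4) the implication (8) applies for $t\ge h$. Thus $z\ge\min\{z_0,1-c\}$ throughout. The solution is therefore global, and it does not converge.

(b) Let $K\ge\beta/z_0$ and $x(t_0)\le\delta$. Then $y\le1/2$ on $[t_0+L,t_0+3L]$, and by hypothesis $y$ later reaches $1$. At the first time $t_1>t_0+3L$ with $z(t_1)=z_0$, (4) and (8) give $x(t_1)<\delta$. The argument can now be repeated from $t_1$, indefinitely. ∎

### Case A (arbitrary delays)

Write $\ell=\ln(1/a)$.

**Theorem 1.** *For each $\eta\in(0,1)$ there is an $a_0>0$ such that the following hold for $0<a<a_0$.*

*(i) If*
$$
\beta\ge(1+\eta)\frac{a^3}{108\,\ell^2},
$$
*then (2) is globally stable for every set of delays and every $K$.*

*(ii) There is a set of delays, depending only on $a$, for which the system overloads on restart whenever*
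$$
0<\beta\le(1-\eta)\frac{a^3}{432\,\ell^2}.
$$
*It consists of $N-1$ equal delays and one long delay $L=2N/3\sim\ell/a$. Although $\rho$ is locally asymptotically stable, global stability then fails for $K=\infty$ and for all sufficiently large $K$.*

The function $a^3/\ell^2$ is increasing, and it is asymptotic to $9c\beta$ when $a^3=c\beta\ln^2(1/\beta)$. Theorem 1 therefore implies (1).

*Proof of (i).* Here $o(1)$ and $O(\cdot)$ refer to $a\to0$, uniformly in $\beta$, $K$, the delays and the solution. "Eventually" refers to $t\to\infty$ for a fixed global solution.

It suffices to prove
$$
\limsup q(y)\le\epsilon/a. \tag{9}
$$
Indeed, with $H=e^a$ the left side of (6) is then at most $2a^2(1+1/a)e^{2a}<1$.

If $\beta\ge1$, then $\limsup y\le\rho e^a\le1/2$. So $\limsup q(y)\le2\epsilon^2e^a$, and (9) holds. It also holds if $K\le\epsilon/a$. We may thus assume that $\beta<1$, so that $\rho>1/3$, and that $K>\epsilon/a$.

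*Step 1: the speed at which the load approaches capacity.* Put
$$
\lambda=(1+\eta/4)a,\qquad S=\ell/\lambda,\qquad \theta=\mathbb E[s;\,s>S]\in[0,1],\qquad \omega=\frac1{aS}=o(1).
$$
By convexity,
$$
\mathbb E[e^{\lambda s}-1;\,s\le S]\le e^{\lambda S}/S=\omega.
$$
Eventually $x\le e^{2a}$, and for small $a$ we have $ae^{2a}(1+\omega)\le\lambda$.

Let $g(t)=a\,\mathbb E[x(t-s)z(t-s)]$, so that
$$
\dot y(t)=g(t)-a\,\mathbb E\big[x(t-s)\,q(y(t-s))\big]\le g(t). \tag{10}
$$
Write $z^+=\max\{z,0\}$, and let $v=\max\{0,\limsup(g-\lambda z^+)\}$. This is finite by (4). For any $v'>v$, eventually $-\dot z\le g\le\lambda z^++v'$. By Gronwall's inequality, eventually
$$
z^+(t-s)\le e^{\lambda s}z^+(t)+v'\,\frac{e^{\lambda s}-1}{\lambda}\qquad(0\le s\le L). \tag{11}
$$
We bound the terms of $g$ with $s\le S$ by (11), and those with $s>S$ by (4). The latter delays have total weight at most $\theta/S$, so eventually
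$$
g\le\lambda z^++\omega v'+\Lambda\theta/S.
$$
Letting $v'\downarrow v$ gives $v\le\theta v_0$, where
$$
v_0=\frac{\Lambda}{S(1-\omega)}=\big(1+\eta/4+o(1)\big)\frac{a^2}{4\ell}.
$$
From now on fix $v'=(\theta+a)v_0$. Since $\theta^2(1-\theta)\le4/27$, the hypothesis on $\beta$ gives
$$
v'^2=O(a\beta),\qquad v'^2(1-\theta)\le(\gamma+o(1))\,a\beta,\qquad \gamma=\frac{(1+\eta/4)^2}{1+\eta}<1. \tag{12}
$$

*Step 2: the queue term stops an approach at this speed.* Let $\zeta=a\beta/\epsilon$. Then $\zeta^2=a^2\beta/\rho=o(a\beta)$ and $1/K<\zeta/\beta$.

Consider a large time $t$ with $z(t)\le\zeta$, and put $S_1=a^{-1/4}<S$. For delays $s\le S_1$, (11) gives
$$
z^+(t-s)\le(1+o(1))(\zeta+v's)=o(1).
$$
Consequently
$$
\frac1{q(y(t-s))}\le\frac1K+\frac{z^+(t-s)}{\beta\,y(t-s)}\le(1+o(1))\frac{2\zeta+v's}{\beta}.
$$
Since $\mathbb E[s;\,s\le S_1]\le1-\theta$, it follows that
$$
\mathbb E\Big[\frac{x(t-s)}{q(y(t-s))};\,s\le S_1\Big]\le(1+o(1))\frac{2\zeta+v'(1-\theta)}{\beta}.
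$$
These flows carry almost all of the load, because
$$
\mathbb E[x(t-s);\,s\le S_1]\ge y(t)-e^{2a}/S_1\ge1-o(1).
$$
The Cauchy–Schwarz inequality and (10) now give
$$
\dot y(t)\le\lambda\zeta+v'-\frac{(1-o(1))\,a\beta}{2\zeta+v'(1-\theta)}. \tag{13}
$$
By (12),
$$
(\lambda\zeta+v')\big(2\zeta+v'(1-\theta)\big)\le(\gamma+o(1))\,a\beta.
$$
For small $a$, the right side of (13) is therefore negative, and it does not depend on $t$. So eventually $z\ge\zeta$, and $q(y)\le\beta/\zeta=\epsilon/a$. This proves (9). ∎

*Remark.* In (i) with $K=\infty$, every constant history $c\le\rho$ gives a global solution. Indeed, $x\le\rho e^a$ at all times, which settles $\beta\ge1$. For $\beta<1$, extend the history to $(-\infty,0]$. Step 1 then applies with a supremum over the lifetime of the solution in place of the upper limit. Since $\zeta+v'S_1=o(\epsilon)$ and $z(0)\ge\epsilon$, (11) prevents $z$ from reaching $\zeta$ by time $S_1$. After that time, (13) prevents it.

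*Proof of (ii).* Let $c_0=\ln2-1/2$, and let $N$ be the largest integer with $Ne^{-2aN/3}\ge c_0$. Put $p=1/N$. Give one flow the delay $L=2N/3$ and the others the delay $h=1/(3(1-p))$. The mean delay is $1$, and as $a\to0$,
$$
e^{-aL}\sim c_0p,\qquad aL\sim\ell,\qquad p\sim\frac{2a}{3\ell}.
$$
With $v=ap/4$, the hypothesis on $\beta$ gives
$$
a\beta\le(1-\eta+o(1))\,hv^2/4,\qquad\text{and so}\qquad\beta=O(ap^2). \tag{14}
$$

We claim that $\delta=e^{-3aL}/2$ works for all small $a$. Otherwise there is a sequence $a\to0$, with admissible $\beta$ and $K$, and global solutions satisfying (7). All limits below are along this sequence. The only property of $q$ that we use is $0\le q\le\beta/z$.

Since $f(1/2)>0$, the rate $x$ reaches $1/2$ after $t_0$. Shift time so that this first happens at $t=0$. Then $t_0\le-3L$, and $z\ge1/2$ on $[-2L,0]$. For $t>-2L$ we have (4), $z>0$, $x\le e^a$, and
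$$
-\dot z(t)=(1-p)\,\dot x(t-h)+p\,\dot x(t-L). \tag{15}
$$

*Step 1: logistic growth.* Let $\zeta=a^{1/4}p$, and let $t_1>0$ be the first time at which $z=\zeta$. By (14), while $z\ge\zeta$,
$$
f(y)=(1+O(a^{1/2}))\,z. \tag{16}
$$
In particular $t_1$ is finite, since otherwise $x$ would be unbounded. On $[-2L,t_1]$ we have $0<\dot x\le\min\{a,2az\}$.

Next, $-\dot z<a^{1/2}z$ on $[-L,t_1]$. This is clear up to time $0$. At a first later failure we would have $z(t-h)\le2z(t)$, and (15) would give $-\dot z\le(4a+a^{3/4})z$, a contradiction.

It follows that $x(t)-x(t-h)=O(a)z(t)$ on $[0,t_1]$. With $u=1-x$ and $p'=p/(1-p)$, we obtain
$$
z(t)=(1+O(a))\,\big[u(t)+p'u(t-L)\big]\qquad(0\le t\le t_1). \tag{17}
$$

On $[-L,t_1]$ we also have $|x-y|\le a$, because the mean delay is $1$. Hence $\dot x=ax(1-x)+o(a)$ uniformly there. Since $x(t_1)\to1$, this forces $at_1\to\infty$. Thus, locally uniformly in $\vartheta\in\mathbb R$,
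$$
x(\vartheta/a)\to\psi(\vartheta):=\frac1{1+e^{-\vartheta}},\qquad \frac{\dot x(\vartheta/a)}a\to\psi(\vartheta)(1-\psi(\vartheta)). \tag{18}
$$

*Step 2: the link fills when the distant flow is growing fastest.* We show that $a(t_1-L)\to0$. Put $t_2=\min\{t_1,L+1/a\}$ and $\phi=u/x$. By (16) and (17), on $[0,t_2]$,
$$
\dot\phi=-a\,(1+O(a^{1/2}))\Big[\phi+p'\frac{u(t-L)}{x(t)}\Big],\qquad\phi(0)=1.
$$
Here $1/2\le x(t)\le e^a$, and $0<u(t-L)\le1$ by (18) and the monotonicity of $x$. Since $a^{3/2}t_2\to0$, variation of constants gives
$$
\frac{\phi(t_2)}p=(c_0+o(1))e^{-a(t_2-L)}-(1+o(1))\int_0^{t_2}ae^{-a(t_2-t)}\frac{u(t-L)}{x(t)}\,dt. \tag{19}
$$
The integral lies in $[0,2]$.

Pass to a subsequence with $a(t_2-L)\to\vartheta_*\in[-\infty,1]$. If $\vartheta_*=-\infty$, then $t_2=t_1$, and (17) and (19) give $z(t_1)/p\to\infty$. This contradicts $\zeta/p\to0$, so $\vartheta_*$ is finite.

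Substitute $t=L+\vartheta/a$ in the integral. For fixed $\vartheta<\vartheta_*$ we have $u(t-L)\to1-\psi(\vartheta)$. We also have $x(t)\to1$ and $x(t_2)\to1$, by (18), monotonicity and $aL\to\infty$. By dominated convergence, the integral tends to $e^{-\vartheta_*}\ln(1+e^{\vartheta_*})$. Now (17) gives
$$
\frac{z(t_2)}p\to e^{-\vartheta_*}\big[c_0-\ln(1+e^{\vartheta_*})+\psi(\vartheta_*)\big].
$$
As a function of $\vartheta_*$, the bracket has derivative $-\psi^2<0$, and it vanishes at $0$ by the choice of $c_0$. Since $z>0$, we get $\vartheta_*\le0$, so $t_2=t_1$ for small $a$. The limit is then $\lim\zeta/p=0$, and hence $\vartheta_*=0$.

*Step 3: the queue term acts too late.* Let $t_3=t_1+2\zeta/v=t_1+8a^{-3/4}$. By Step 2 and (18),
$$
p\,\dot x(t-L)=(1+o(1))\,v\qquad\text{uniformly on }[t_1-h,t_3].
$$
By (15), $-\dot z>v/2$ on $[t_1-h,t_1]$. Suppose that this inequality first fails at some $t\in(t_1,t_3]$. Then $z(t-h)\ge z(t)+hv/2>hv/2$, and (14) gives
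$$
\dot x(t-h)\ge-\frac{2ae^a\beta}{hv}\ge-(1-\eta+o(1))\frac v2.
$$
By (15), $-\dot z(t)\ge(1+\eta+o(1))v/2$, a contradiction.

Therefore $-\dot z>v/2$ on all of $[t_1,t_3]$, and $z(t_3)<0$. This contradicts (7) and proves the claim. The last assertion of (ii) follows from Lemma 2. ∎

### Case B (prescribed delays)

For a given set of delays, put
$$
M(\lambda)=\mathbb Ee^{\lambda s},\qquad a_c=\max_{\lambda>0}\frac{\lambda}{M(\lambda)}.
$$
This is the classical threshold above which the linearized queue-free equation has only oscillatory solutions; see [11], [12]. By Jensen's inequality $a_c\le1/e$, with equality exactly for a common delay.

**Theorem 2.** *(i) If $0<a\le a_c$, then (2) is globally stable for every $\beta>0$ and every $K$.*

*(ii) If $a>a_c$, the system overloads on restart for all sufficiently small $\beta>0$. For these $\beta$, global stability fails for $K=\infty$ and for all sufficiently large $K$.*

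*Proof of (i).* Local stability holds because $a\le1/e<\pi/4$. Let $\lambda$ be the smallest positive root of $\lambda=aM(\lambda)$. Then $\lambda>a$ and $aM'(\lambda)\le1$. Suppose that some global solution does not converge. In this proof, $o(1)$ refers to $t\to\infty$.

Put $w=-\ln x$ and $d=-\dot w-\lambda w$. Since $1-x\le w$, we have $-\dot w(t)\le a\,\mathbb Ew(t-s)$. Also, for $t\ge L$,
$$
w(t-s)=e^{\lambda s}w(t)+\int_0^se^{\lambda(s-r)}d(t-r)\,dr.
$$
Combining these,
$$
d(t)\le a\,\mathbb E\int_0^se^{\lambda(s-r)}d(t-r)\,dr\le\Big(1-\frac a\lambda\Big)\max_{[t-L,t]}d^+.
$$
Hence $d^+\to0$. Now $\dot x=-\lambda x\ln x+xd$, and $-x\ln x$ is concave. Averaging over the delays shows that $W=-\ln y$ satisfies $-\dot W\le\lambda W+o(1)$. Let $W_0=-\ln\rho$. At the maxima $t_n$ in (5), we obtain
$$
W(t_n-r)\le W_0e^{\lambda r}+o(1)\qquad(0\le r\le L).
$$

The function $F(W)=f(e^{-W})$ is increasing and vanishes at $W_0$. Since $\beta=4\sinh^2(W_0/2)$, for $W\ge W_0$ we have
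$$
F'(W)=e^{-W}+\frac{\sinh^2(W_0/2)}{\sinh^2(W/2)}\le1+\frac{W_0^2}{W^2}.
$$
Thus $F(W_0e^{\lambda r})\le2W_0\sinh\lambda r$, and (5) gives
$$
\ln\frac X\rho\le\frac{aW_0}\lambda\,\mathbb E\big[e^{\lambda s}(1-e^{-\lambda s})^2\big]\le\frac{aM'(\lambda)}2W_0\le\frac{W_0}2.
$$
Here we used $(1-e^{-t})^2\le t\int_0^te^{-2r}dr\le t/2$. So $X\le\sqrt\rho$.

We apply Lemma 1 with $Q=\beta\sqrt\rho/(1-\sqrt\rho)$, for which $\rho Q/\epsilon=\sqrt\rho+\rho$. Put $\xi=\max\{\sqrt\rho,2/3\}$. Since $X/\rho\le\min\{\rho^{-1/2},e^{1/e}\}$ and $e^{1/e}<3/2$, we may take $H=1/\xi$. The left side of (6) is then at most
$$
e^{-2}\Big(\xi+\frac1\xi\Big)\Big(1+\xi+\frac1\xi\Big)\le\frac{247}{36e^2}<1.
$$
So the solution converges, a contradiction. ∎

*Proof of (ii).* Otherwise there are $\beta_n\to0$, caps $K_n$, and global solutions $x_n$ satisfying (7) with $\delta=1/n$. Shift time so that $x_n$ first reaches $1/2$ after $t_0$ at time $0$. Then $t_0\to-\infty$.

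By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly on $(-\infty,0]$ to a positive solution of the queue-free equation $\dot x=ax(1-y)$. This solution has $x\le1/2$ there and $x(0)=1/2$. Continue it forward; it increases as long as $y<1$.

We show that $y$ reaches $1$, by the standard argument of oscillation theory [12]. If it does not, then $u=1-x$ decreases to $0$, and $-\dot u(t)\ge(a/2)u(t-h)$ for $t\ge0$. Integrating over $[t,t+h/2]$ gives $u(t)\ge(ah/4)u(t-h/2)$. Hence $\chi=-\dot u/u>0$ has a finite lower limit $\lambda$. The identity
$$
\chi(t)=ax(t)\,\mathbb E\exp\int_{t-s}^t\chi(r)\,dr
$$
then gives $\lambda\ge aM(\lambda)$, which contradicts $a>a_c$.

Let $T$ be the first time with $y(T)=1$. All delays are positive, so $\dot y(T)>0$, and $y(T')>1$ for some $T'\in(T,T+h)$. The queue terms tend to zero uniformly on compact subsets of $\{y<1\}$. Hence $x_n\to x$ locally uniformly on $(-\infty,T)$. Since $T'-s<T$ for every delay, $y_n(T')\to y(T')>1$. This contradicts (7), and Lemma 2 completes the proof. ∎

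### Discussion

The two cases combine into one law. Define $a^*(\beta,L)$ in the same way as $a^*$, but allow only delays that are at most $L$ times their mean.

**Corollary.** *There are absolute constants $\beta_0>0$ and $C_0$ such that, for $0<\beta<\beta_0$ and $1\le L<\infty$,*
$$
\tfrac12\Psi\le a^*(\beta,L)\le C_0\Psi,\qquad \Psi=\max\Big\{\frac{\ln(1+L)}L,\ \beta^{1/3}\ln^{2/3}\frac1\beta\Big\}.
$$

*Proof.* By convexity, $M(\lambda)\le1+(e^{\lambda L}-1)/L$. Taking $\lambda=\ln(1+L)/L$ gives $a_c\ge\ln(1+L)/(2L)$. The lower bound now follows from Theorems 1(i) and 2(i).

For the upper bound, take $a_0$ from Theorem 1 with $\eta=1/5$. Decrease it so that the long delay in Theorem 1(ii) is at most $2\ell/a$. Put $a=4\Psi$.

Suppose that $a<a_0$. For small $\beta$ we have $a^3/\ell^2\ge(576-o(1))\beta$, so Theorem 1(ii) applies. Also $a\ge1/L$, so $2\ell/a\le L$ and its delays are admissible. Hence $a^*(\beta,L)\le4\Psi$.

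If instead $a\ge a_0$, we use the linear instability of a common delay for gains above $\pi/2$. It gives $a^*(\beta,L)\le\pi/2\le2\pi\Psi/a_0$. ∎

The exponents have a simple informal explanation. A share of order $a/\ell$ of the flows can lag by $\ell/a$, the time that the others need to fill the link, without changing the order of the mean delay. These flows then add load at a speed of order $a^2/\ell$. The queue term can stop a speed of order $\sqrt{a\beta}$. Equating the two gives $\beta\asymp a^3/\ell^2$.

For design, the theorems turn the comparison made in [3] into a proved separation. Every gain $a<1/2$ is globally stable for all delays when $b=0$. By Theorem 1(ii), arbitrarily weak queue feedback can destroy this property at any sufficiently small fixed gain, provided the buffer is large. For $1/e<a<1/2$, Theorem 2(ii) shows that it does so for every set of delays. On the other hand, a weight of order $a^3/\ell^2$ restores global stability at small gains, whereas the scaling in [3] asks for order $a^2$.

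The contrast with the local theory is also notable. At a fixed mean, a common delay is the worst case for local stability [10]. For global stability with vanishing queue feedback it is the best case. Its threshold $1/e$ is also the gain found in [4] to give the fastest local convergence without queue feedback.

## IV. Contributions

For single-bottleneck RCP, we showed that the largest gain giving global stability for all delays and buffer sizes has order $b^{1/3}\ln^{2/3}(1/b)$ as $b\to0$. Our asymptotic upper and lower bounds differ by the factor $4^{1/3}<1.59$. For prescribed delays, global stability holds for all weights and buffer sizes exactly when $a\le a_c$. The corollary describes the transition between these two regimes, up to constants.

We have not shown that the ratio in (1) has a limit, nor that the non-convergent solutions are periodic. We have also not estimated the smallest buffer for which instability occurs. It would be of interest to know whether the cube-root law persists when the gain is normalized by the traffic-weighted mean delay of [2], or when there are several bottlenecks.
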